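# Tight bounds for the margin complexity of low-dimensional halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** If some kernel realizes a class of classifiers with a large margin, then halfspaces realize the class in low dimension. We quantify how badly the converse fails. For the worst configuration of $n$ points and $n$ halfplanes, the best margin over all kernels was known to lie between $n^{-1/4}$ and $n^{-1/6}$, up to logarithms. We prove that its exact order is $n^{-1/4}$, and that in three dimensions it is $n^{-1/3}$. In dimension $d$, we construct configurations on which every kernel has margin $O(n^{-1/2+1/\ln d})$. Memorizing the points always gives margin $n^{-1/2}$, so the limiting exponent is optimal. For Gaussian data, in contrast, the best margin has order $n^{-1/3}d^{-1/6}$. The exact worst-case exponent for each fixed $d\ge4$ remains open.

## 1 Introduction

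Guarantees for linear classification are stated in terms of either the dimension of the feature space or the margin. Kernel methods rely on the second, so it matters which classes admit a feature map with a large margin [BES02, FSSS03, LMSS07]. The inverse of the best achievable margin is called the *margin complexity*. On $n$ points it is at most $\sqrt n$, because one can give each point its own feature.

Random projections turn a large margin into a low dimension [AV06, BES02]. The reverse implication is false [BVW07, She08, She19], even for halfplanes [HHL22, ACHS24]. However, the known bounds do not determine the polynomial order of the margin complexity in any dimension above one. We settle two problems on this trade-off.

**Problem 1: halfplanes.** Ahmed, Cheung, Hatami and Sareen [ACHS24] show that the largest margin complexity of $n$ points and $n$ halfplanes is $\Omega(n^{1/6}/\log^{3/2}n)$ and $O(n^{1/4}\log n)$. This leaves the exponent open.

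> *(Q1): What margin can a kernel guarantee for halfplanes on $n$ points?*

Theorem 1 shows that the answer is $\Theta(n^{-1/4})$, with no logarithmic factors. It also gives the answer $\Theta(n^{-1/3})$ in three dimensions.

**Problem 2: the largest gap between dimension and margin.** To our knowledge, $1/6$ is the largest exponent established in any constant dimension. Sherstov's construction [She19] has margin complexity $n^{\Omega(1)}$ in dimension $O(\log n)$. These results leave room for a kernel that beats memorization by a fixed power of $n$ whenever the dimension is constant.

> *(Q2): Is there a $\theta<1/2$ such that halfspaces of every fixed dimension have margin complexity $O(n^\theta)$?*

For Gaussian data, $\theta=1/3$ works and is optimal (Theorem 3). In the worst case, Theorem 2 gives a negative answer: the margin complexity in dimension $d$ can be $\Omega(n^{1/2-1/\ln d})$.

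## 2 Setting

Let $X$ be a set of $n$ points and $\mathcal H$ a class of functions $X\to\{\pm1\}$. Its sign matrix is $A_{xh}=h(x)$. For a real matrix $B$ indexed by $X\times\mathcal H$, define
$$\gamma_2(B)=\min\Big\{\max_x\|\Phi_x\|_2\,\max_h\|w_h\|_2\ :\ B_{xh}=\langle \Phi_x,w_h\rangle\Big\},$$
where the vectors may have any dimension. The margin complexity is
$$\mathrm{mc}(X,\mathcal H)=\min\{\gamma_2(B): A_{xh}B_{xh}\ge1\text{ for all }x,h\}.$$
Thus $1/\mathrm{mc}$ is the largest margin with which one feature map into the unit ball realizes every $h\in\mathcal H$. The feature map may depend on $X$ and $\mathcal H$.

For $1\le\alpha<\infty$, we define $\mathrm{mc}_\alpha$ by also requiring $A_{xh}B_{xh}\le\alpha$. This is the approximate $\gamma_2$ norm of [LS09b]. We have
$$1\le \mathrm{mc}\le\mathrm{mc}_\alpha\le\gamma_2(A)\le\sqrt n .$$
Deleting points or classifiers does not increase these quantities.

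A *polynomial threshold function* (PTF) of degree $k$ is a map $x\mapsto\operatorname{sgn}P(x)$ with $\deg P\le k$, where $\operatorname{sgn}0=1$. Halfspaces are the case $k=1$. Our main object is
$$M(n,d)=\max\{\mathrm{mc}(X,\mathcal H): X\subset\mathbb R^d,\ \mathcal H\text{ a class of halfspaces},\ |X|,|\mathcal H|\le n\}.$$

**Remark 1.** Equivalently, $M(n,d)$ is the largest margin complexity of an $n\times n$ sign matrix of sign-rank at most $d+1$. The quantity $1/\mathrm{mc}$ equals the communication discrepancy of $A$ up to a universal factor [LS09a]. The bounds in [She19, HHL22, ACHS24] are stated in that language.

## 3 Main Results

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Subscripts indicate any further dependence.

### 3.1 Main result for low dimensions

**Theorem 1 (Exact orders).** *Let $d\ge2$, $k\ge1$ and $n\ge1$.*

*(a) For any $n$ points in $\mathbb R^d$ and any class of PTFs of degree $k$,*
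$$\mathrm{mc}\le\gamma_2(A)\lesssim_{d,k}n^{\frac12-\frac1{2d}}.$$

*(b) If $d\le2k+1$, there is an explicit configuration of at most $n$ points in $\mathbb R^d$ and at most $n$ PTFs of degree $k$ with $\mathrm{mc}\gtrsim_{d,k}n^{\frac12-\frac1{2d}}$.*

*(c) For every $d\ge2$, there is an explicit configuration of at most $n$ points and at most $n$ halfspaces in $\mathbb R^d$ with $\mathrm{mc}_\alpha\gtrsim_{d,\alpha}n^{\frac12-\frac1{2d}}$ for all $1\le\alpha<\infty$.*

*In particular,*
$$M(n,2)\asymp n^{1/4}\qquad\text{and}\qquad M(n,3)\asymp n^{1/3}.$$

Appendix B contains the proof.

**The extremal halfplanes.** The planar configuration consists of the grid points $(a,s)\in[m]\times[3m]$ and the halfplanes $s\ge t+ab/m$ with $b,t\in[m]$. Its margin complexity has order $\sqrt m$.

**Bounded scores.** Parts (a) and (c) give the exact order in every dimension $d\ge2$ when the scores $|B_{xh}|$ must stay within a constant factor of the margin.

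### 3.2 Main result for arbitrary dimensions

**Theorem 2 (Nearly trivial margins).** *For all $n\ge1$ and $d\ge2$,*
$$M(n,d)\ \ge\ \frac1{1800}\,n^{\frac12-\frac1{\ln d}}.$$

Appendix C contains the proof.

**Optimality of the separation.** For each $\eta>0$, the constant dimension $\lceil e^{1/\eta}\rceil$ gives margin complexity $\Omega(n^{1/2-\eta})$. Dimension $\lceil n^\eta\rceil$ gives $\Omega_\eta(\sqrt n)$, the largest order possible for any class on $n$ points.

**Consequences for margin bounds.** The Perceptron mistake bound and margin-based sample size bounds scale with the inverse squared margin. On our configuration, for every kernel, this quantity is $\Omega(n^{1-2/\ln d})$ for some target in the class. Yet the class has VC dimension at most $d+1$, and the halving algorithm makes at most $\log_2n$ mistakes.

### 3.3 Discussion of the worst-case assumption

The configurations in Theorem 2 lie on a curved surface of dimension $O(\log d)$. Typical data behave differently.

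**Theorem 3 (Gaussian and Boolean data).** *Let $\mathcal H$ consist of all halfspaces $x\mapsto\operatorname{sgn}\langle w,x\rangle$ with $w\in S^{d-1}$.*

*(a) If $X$ consists of $n$ independent samples from $\mathcal N(0,I_d)$ and $5\le d\le n$, then with probability at least $0.9$,*
$$\mathrm{mc}(X,\mathcal H)\asymp n^{1/3}d^{1/6}.$$

*(b) If $X=\{\pm1\}^d$, then $\mathrm{mc}(X,\mathcal H)\gtrsim2^{d/3}d^{1/6}$.*

Appendix D contains the proof. The upper bound in (a) uses only the normalized linear features and one indicator feature per point. Hence no kernel improves on this combination by more than a constant factor. Part (b) puts an explicit exponent on the bound $2^{\Omega(d)}$ of [She19].

### 3.4 Comparison with bounds relying on discrepancy

The table lists bounds on $M(n,d)$, up to constants depending on $d$.

| Dimension | Earlier lower bound | Earlier upper bound | This paper |
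|---|---|---|---|
| $d=2$ | $n^{1/6}/\log^{3/2}n$ | $n^{1/4}\log n$ | $n^{1/4}$ |
| $d=3$ | the same | $n^{1/3}\log n$ | $n^{1/3}$ |
| fixed $d\ge4$ | the same | $n^{1/2-1/(2d)}\log n$ | between $n^{\max\{1/3,\,1/2-1/\ln d\}}$ and $n^{1/2-1/(2d)}$ |

The earlier lower bound is from [ACHS24]. The earlier upper bounds combine the combinatorial discrepancy of halfspaces [Mat95] with its relation to $\gamma_2(A)$ [MNT20].

That relation also bounds $\gamma_2(A)$ from below, but such a bound does not transfer to $\mathrm{mc}$. A margin lower bound must handle every real matrix with the correct signs, including matrices with very large entries. Our main contribution is lower bounds of this kind.

## 4 Proof overview

All lower bounds have two parts.

1. *(Duality)* We put signed weights on the points near the decision boundary of a random classifier. This reduces the problem to bounding a second-moment matrix.
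2. *(Decorrelation)* We choose oscillating weights for which the operator norm of this matrix is as small as its diagonal allows, up to constants.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm tr}$ for the trace norm, and $\varphi$ for the standard Gaussian density.

### 4.1 Preliminary step 1: reduction to a second-moment matrix

Let $(h,v)$ be a random element of $\mathcal H\times\mathbb R^X$ such that $\Sigma=\mathbb E\,vv^\top$ is finite and nonzero. We call it a *witness* if $v_xh(x)\ge0$ for all $x$, and define its value by
$$\mathrm{val}=\frac{\mathbb E\|v\|_1}{\sqrt{|X|\,\|\Sigma\|}}.$$

**Proposition 1.**

*(a) For any such random pair and any matrix $B$, we have $\mathbb E\sum_xv_xB_{xh}\le\gamma_2(B)\sqrt{|X|\,\|\Sigma\|}$.*

*(b) For a witness, $\mathrm{mc}(X,\mathcal H)\ge\mathrm{val}$.*

*(c) For a witness, some subclass $\mathcal H'$ of at most $4(|X|+2)$ classifiers has $\mathrm{mc}(X,\mathcal H')\ge\mathrm{val}/9$.*

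Parts (a) and (b) are a form of the standard spectral method [For02, LMSS07].

### 4.2 Preliminary step 2: the weight profile

Let $He_k$ be the probabilists' Hermite polynomial of degree $k\ge1$, and set $a_k=(e/k)^{k/2}$. Define
$$\psi_k(u)=a_kHe_k(u)e^{-u^2/2}=a_k\int(-i\omega)^k\varphi(\omega)e^{i\omega u}\,d\omega. \tag{1}$$
The second expression follows by differentiating $e^{-u^2/2}=\int\varphi(\omega)e^{i\omega u}d\omega$. Thus $\psi_k$ has the sign of a polynomial of degree $k$, and its Fourier transform vanishes to order $k$ at zero.

**Proposition 2.** *Let $0<\varepsilon\le1/4$, and let $Z,Z'$ be jointly Gaussian standard variables with correlation $\rho\in[-1,1]$. Put $\kappa_k(\rho)=\mathbb E\,\psi_k(Z/\varepsilon)\psi_k(Z'/\varepsilon)$. For every $k\ge1$,*
$$\mathbb E|\psi_k(Z/\varepsilon)|\ge\frac\varepsilon5,\qquad |\kappa_k(\rho)|\le4\varepsilon\Big(1+\frac{1-|\rho|}{\varepsilon^2}\Big)^{-k-\frac12}. \tag{2}$$
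*Moreover,*
$$\kappa_1(\rho)=\frac{e\,\varepsilon^4\rho}{((1+\varepsilon^2)^2-\rho^2)^{3/2}}. \tag{3}$$

Both propositions are proved in Appendix E.

### 4.3 Proof sketch for bounding the second-moment matrix

The following description is informal. The appendices give the full arguments.

**Step 1: the cost of memorization.** A slab of relative width $\varepsilon$ around the boundary contains about $n\varepsilon$ points. Memorizing their labels costs $\sqrt{n\varepsilon}$. A witness concentrated on the slab has this value if the off-diagonal part of $\Sigma$ is negligible.

**Step 2: halfspaces.** Linear features classify everything outside the slab at cost $1/\varepsilon$. On well-spread data, the two costs balance at $n^{1/3}$. In dimensions two and three, we can take $\varepsilon$ as large as the spacing $n^{-1/d}$ between points. This matches the upper bound in Theorem 1.

**Step 3: several sign changes.** If the label changes sign $k$ times inside the slab, polynomial features cost $\varepsilon^{-k}$. Correspondingly, the correlations in (2) decay like the distance to the power $-(2k+1)$, which is summable on a sphere of dimension $2k$. We may then take $\varepsilon\asymp n^{-1/(2k)}$. The monomial map turns these classifiers into halfspaces in dimension $e^{O(k)}$.

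## 5 Related Work

**Related work on dimension and margin.** Limits on large-margin embeddings were studied in [BES02, For02, LMSS07]. Thresholds on a line have margin complexity $\Theta(\log n)$ [FSSS03]. Exponential gaps between dimension and margin complexity were found in [BVW07, She08] and strengthened in [She19]. The first polynomial lower bound in constant dimension is due to [HHL22]. The opposite direction, reducing the dimension while preserving the margin, is studied in [BBKP26].

The closest work is [ACHS24]. Up to orientation and the ranges of the variables, our planar matrix is a submatrix of theirs. It has $O(m^2)$ rows instead of $m^3$ and still has margin complexity of order $\sqrt m$.

**Related work on proof techniques.** Fourier analysis of distributions near the decision boundary appears in [HHL22, ACHS24]. Profiles with vanishing moments are standard in dual polynomial arguments and in statistical query lower bounds [DKS17]. Our proof of Theorem 1(a) adapts the packing arguments of [Mat95, MN12]. The upper bound in Theorem 3 rescales the target and fits the points near its boundary separately. This construction, and the resulting exponent $1/3$, appear for the $\ell_1$-margin in [CKLG21, SDY22].

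## 6 Future work

**Dimensions four and above.** We do not determine the exponent of $M(n,d)$ for fixed $d\ge4$. For $d=4$, it lies between $1/3$ and $3/8$. Lifting the quadratic PTFs on $\mathbb R^4$ from Theorem 1(b) gives $M(n,14)\gtrsim n^{3/8}$, so the exponent exceeds $1/3$ by dimension $14$. For large $d$, its distance to $1/2$ lies between $1/(2d)$ and $1/\ln d$.

**The Boolean cube.** The margin complexity of Boolean halfspaces lies between $\Omega(2^{d/3})$ and $2^{d/2}$. It is open whether structured weights force a larger exponent than the Gaussian weights used here.

## 7 Conclusion

The worst-case optimal margin of halfspaces on $n$ points has order $n^{-1/4}$ in the plane and $n^{-1/3}$ in three dimensions. As the dimension grows, its exponent tends to that of memorization. Bounded dimension therefore guarantees no fixed polynomial improvement over the trivial margin.

## A Preliminary technical tools

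**(T1) Factorization norm** [LMSS07, LSŠ08]. The function $\gamma_2$ is a norm, and $\gamma_2(B)$ is at most the largest Euclidean norm of a column of $B$. Moreover,
$$\gamma_2(B)=\max_{p,q}\|\operatorname{diag}(p)^{1/2}B\operatorname{diag}(q)^{1/2}\|_{\rm tr},$$
where $p,q$ range over probability vectors.

**(T2) Sign patterns** [Mat02, Theorem 6.2.1]. Any $m\ge1$ polynomials of degree at most $k$ on $\mathbb R^d$ realize $O_{d,k}(m^d)$ sign patterns.

**(T3) Packing** [Hau95; Mat99, Lemma 5.14]. Suppose a set system on a finite ground set has at most $Cm^d$ traces on every $m$ elements, where $d>1$. Let $q$ be a probability measure on the ground set and $0<\delta\le1$. Any subfamily whose pairwise symmetric differences have measure at least $\delta$ has size $O_{C,d}(\delta^{-d})$. The weighted statement follows from the uniform one by duplicating elements.

**(T4) Large sieve** [MV73]. If the numbers $\theta_j$ are pairwise at distance at least $\delta$ modulo $1$, then for all $z\in\mathbb C^m$,
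$$\sum_j\Big|\sum_{a=1}^mz_ae^{2\pi ia\theta_j}\Big|^2\le(m+\delta^{-1})\|z\|_2^2.$$

**(T5) Sparsification** [BSS12, Theorem 3.1]. For finitely many $z_j\in\mathbb R^D$, there are weights $s_j\ge0$, at most $4D$ of them nonzero, with
$$\sum_j z_jz_j^\top\preceq\sum_j s_jz_jz_j^\top\preceq9\sum_j z_jz_j^\top.$$

**(T6) Random samples** [Ver18, Theorems 4.6.1 and 8.3.23]. The Gram matrix $Q$ of $n\ge d$ independent uniform points on $S^{d-1}$ satisfies $\mathbb E\|Q\|\lesssim n/d$. For a class of sets of VC dimension $V\ge1$, the largest deviation of a set's sample count from its mean has expectation $O(\sqrt{nV})$.

## B Proof of Theorem 1

### B.1 The upper bound

Fix probability vectors $p$ on $X$ and $q$ on $\mathcal H$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\operatorname{diag}(p)^{1/2}A\operatorname{diag}(q)^{1/2}$. Their squares sum to $1$, and at most $n$ are nonzero.

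Equip $X$ with the pseudometric $q\{h:h(x)\ne h(x')\}$. By (T2), the sets $\{h:h(x)=1\}$ satisfy the hypothesis of (T3). Taking maximal separated subsets gives, for each integer $j\ge1$, a net of at most $j$ points with radius $O_{d,k}(j^{-1/d})$. For bounded $j$, a single point suffices.

Replace each row of $A$ by the row of its nearest net point. The resulting matrix has rank at most $j$, and the weighted squared Frobenius error is at most four times the radius. The Eckart–Young theorem gives $\sum_{i>j}\sigma_i^2\lesssim_{d,k}j^{-1/d}$. By Cauchy–Schwarz,
$$\sum_{j<i\le2j}\sigma_i\lesssim_{d,k}j^{\frac12-\frac1{2d}}.$$
The exponent is positive since $d\ge2$. Summing over the powers of two $j<n$ gives $\sum_i\sigma_i\lesssim_{d,k}n^{1/2-1/(2d)}$. Part (a) follows from (T1). ∎

### B.2 An operator norm bound on the grid

Put $r=d-1$ and define
$$X=[m]^r\times[(d+1)m],\qquad Y=[m]^r\times[m].$$
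For $x=(a,s)\in X$ and $y=(b,t)\in Y$, let
$$u(x,y)=s-t-\frac{\langle a,b\rangle}{m}.$$

**Lemma 1.** *Let $\chi(u)=\int\mu(\omega)e^{i\omega u}d\omega$ be real-valued, with $|\mu(\omega)|\le K|\omega|^{r/2}e^{-\omega^2/4}$. Then the matrix $W_{xy}=\chi(u(x,y))$ satisfies $\|W\|\lesssim_dKm^{r/2}$.*

*Proof.* For $\omega\ne0$, let $E_\omega=(e^{-i\omega ab/m})_{a,b\in[m]}$. Split its columns into at most $1+|\omega|$ groups according to $\lceil|\omega|b/m\rceil$. Within a group, the numbers $\theta_b=-\omega b/(2\pi m)$ lie in an interval of length at most $1/(2\pi)$. They are therefore $|\omega|/(2\pi m)$-separated modulo $1$. Applying (T4) to each group gives
$$\|E_\omega\|^2\le(1+|\omega|)\Big(m+\frac{2\pi m}{|\omega|}\Big)\le\frac{2\pi m(1+|\omega|)^2}{|\omega|}. \tag{4}$$

Take unit vectors $f\in\mathbb R^X$ and $g\in\mathbb R^Y$. For $a,b\in[m]^r$, set
$$F_a(\omega)=\sum_sf(a,s)e^{i\omega s},\qquad G_b(\omega)=\sum_tg(b,t)e^{-i\omega t}.$$
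Then $f^\top Wg=\int\mu(\omega)\,F(\omega)^\top E_\omega^{\otimes r}G(\omega)\,d\omega$. By (4),
$$|f^\top Wg|\le K(2\pi m)^{r/2}\int(1+|\omega|)^re^{-\omega^2/4}\|F(\omega)\|_2\|G(\omega)\|_2\,d\omega.$$
On each interval $[2\pi j,2\pi(j+1)]$, Parseval's identity and Cauchy–Schwarz give $\int\|F\|_2\|G\|_2\le2\pi$. The suprema of $(1+|\omega|)^re^{-\omega^2/4}$ over these intervals have a finite sum depending only on $r$. ∎

### B.3 The lower bounds

Take $m=\lfloor(n/(d+1))^{1/d}\rfloor$, so that $|Y|\le|X|\le n$. We may assume $m\ge k$, since otherwise $n$ is bounded and $\mathrm{mc}\ge1$ suffices. In both parts we prove a lower bound of order $m^{r/2}\asymp_d n^{1/2-1/(2d)}$.

**Step 1: mass near the boundary.** The function $\psi_k$ is continuous and has at most $k$ real zeros. Hence
$$c_k:=\min_{\theta\in[0,1]}\sum_{j=0}^k|\psi_k(\theta+j)|>0.$$
Fix $a\in[m]^r$ and $y=(b,t)\in Y$. The number $\tau=t+\langle a,b\rangle/m$ lies in $[1,dm]$, so $\lceil\tau\rceil,\dots,\lceil\tau\rceil+k$ all belong to $[(d+1)m]$. Therefore
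$$\sum_s|\psi_k(u((a,s),y))|\ge c_k. \tag{5}$$

**Step 2: part (b).** Use the PTFs $h_y(x)=\operatorname{sgn}He_k(u(x,y))$ and the matrix $W_{xy}=\psi_k(u(x,y))$. Draw $y$ uniformly from $Y$, and let $v$ be column $y$ of $W$. Then $(h_y,v)$ is a witness, and (5) gives $\mathbb E\|v\|_1\ge c_km^r$.

The assumption $d\le2k+1$ means $k\ge r/2$. By (1), Lemma 1 applies with a constant $K=K(d,k)$. Since $\Sigma=WW^\top/|Y|$,
$$|X|\,\|\Sigma\|=(d+1)\|W\|^2\lesssim_{d,k}m^r.$$
Proposition 1(b) gives $\mathrm{mc}\gtrsim_{d,k}m^{r/2}$.

**Step 3: part (c).** Here $k=1$, and the classifiers are the halfspaces $h_y(x)=\operatorname{sgn}u(x,y)$. For $L\ge1$, define
$$\mu(\omega)=a_1(-i\omega)\varphi(\omega)\big(1-e^{-L\omega^2/2}\big)^d.$$
This function vanishes to order $2d+1$ at zero, so Lemma 1 applies with $K=K(d,L)$. Expanding the power and using (1) gives
$$\chi(u)=\sum_{j=0}^d(-1)^j\binom dj\,\ell_j^{-2}\,\psi_1(u/\ell_j),\qquad \ell_j=\sqrt{1+jL}.$$
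Since $|\psi_1(z)|\lesssim e^{-|z|}$, we have $\sum_{u\in\theta+\mathbb Z}|\psi_1(u/\ell)|\lesssim\ell$ for all real $\theta$ and $\ell\ge1$. Consequently,
$$\sum_{u\in\theta+\mathbb Z}|\chi(u)-\psi_1(u)|\lesssim2^dL^{-1/2}.$$
Choose $L=L(d,\alpha)$ so that this sum is at most $c_1/(2\alpha)$.

Suppose $1\le h_y(x)B_{xh_y}\le\alpha$ for all $x,y$. By (5), for every $y$,
$$\sum_x\chi(u(x,y))B_{xh_y}\ge m^r\Big(c_1-\alpha\cdot\frac{c_1}{2\alpha}\Big)=\frac{c_1m^r}2.$$
Apply Proposition 1(a) with $y$ uniform and $v_x=\chi(u(x,y))$. Lemma 1 gives $|X|\|\Sigma\|\lesssim_{d,\alpha}m^r$, and hence $\gamma_2(B)\gtrsim_{d,\alpha}m^{r/2}$. ∎

## C Proof of Theorem 2

If $d\le7$ or $n<12$, the claimed bound is below $1$. Otherwise, set
$$k=\Big\lfloor\frac{\ln d}2\Big\rfloor\ge1,\qquad N=\Big\lfloor\frac n{12}\Big\rfloor\ge\frac n{24},\qquad \varepsilon=\frac14N^{-1/(2k)}.$$

**Step 1: choosing the points.** Draw $x_1,\dots,x_N$ independently and uniformly from $S^{2k}\subset\mathbb R^{2k+1}$. Put
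$$J(\rho)=\Big(1+\frac{1-|\rho|}{\varepsilon^2}\Big)^{-k-\frac12}.$$
The inner product $\rho$ of two independent points has density $(1-\rho^2)^{k-1}/\mathrm{Beta}(k,\frac12)$. Substitute $\tau=1-|\rho|$ and use $1-\rho^2\le2\tau$ to obtain
$$\mathbb EJ(\rho)\le\frac{2}{\mathrm{Beta}(k,\frac12)}\int_0^\infty\frac{(2\tau)^{k-1}}{(1+\tau/\varepsilon^2)^{k+1/2}}\,d\tau=(2\varepsilon^2)^k\le\frac1{8N}.$$
The equality uses $\int_0^\infty z^{k-1}(1+z)^{-k-1/2}dz=\mathrm{Beta}(k,\frac12)$.

By Markov's inequality, each index $i$ satisfies
$$\sum_{j\ne i}J(\langle x_i,x_j\rangle)\le1 \tag{6}$$
with probability at least $7/8$. Fix a realization with no two points parallel in which at least $N/2$ indices satisfy (6). Let $X$ consist of those points.

**Step 2: the witness.** For $g\sim\mathcal N(0,I_{2k+1})$, let
$$h_g(x)=\operatorname{sgn}He_k(\langle g,x\rangle/\varepsilon),\qquad v_x=\psi_k(\langle g,x\rangle/\varepsilon).$$
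This is a witness, with $\Sigma_{xx'}=\kappa_k(\langle x,x'\rangle)$. By (2), $\mathbb E\|v\|_1\ge|X|\varepsilon/5$. By (2) and (6), every absolute row sum of the symmetric matrix $\Sigma$ is at most $8\varepsilon$. Thus $\|\Sigma\|\le8\varepsilon$, and
$$\mathrm{val}\ge\sqrt{\frac{|X|\varepsilon}{200}}\ge\frac1{40}N^{\frac12-\frac1{4k}}.$$
Proposition 1(c) gives a subclass of at most $4(N+2)\le n$ classifiers $h_g$ with margin complexity at least $N^{1/2-1/(4k)}/360$.

**Step 3: lifting to halfspaces.** The polynomial $He_k$ contains only powers $k-2j$. On the unit sphere, we may multiply each term $\langle g,x\rangle^{k-2j}$ by $\|x\|_2^{2j}$. Hence $h_g$ is the sign of a homogeneous polynomial of degree $k$ in $2k+1$ variables. The number of monomials of that degree is
$$\binom{3k}k\le\Big(\frac{27}4\Big)^k\le e^{2k}\le d.$$
Mapping each point to its vector of monomials, padded with zeros, realizes the same sign matrix by halfspaces in $\mathbb R^d$. Finally, $4k\ge\ln d$, so
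$$M(n,d)\ge\frac1{360}\Big(\frac n{24}\Big)^{\frac12-\frac1{4k}}\ge\frac1{1800}\,n^{\frac12-\frac1{\ln d}}.\qquad∎$$

## D Proof of Theorem 3

Normalizing the points does not change the sign matrix, so we work on $S^{d-1}$.

### D.1 The upper bound

Set $\nu=n^{1/3}d^{1/6}$. Choose a unit normal $w_h$ for each $h\in\mathcal H$, and define
$$B_{xh}=\nu\langle w_h,x\rangle+h(x)\,\mathbf 1\{|\langle w_h,x\rangle|<1/\nu\}.$$
Then $A_{xh}B_{xh}\ge1$. By (T1), $\gamma_2(B)\le\nu+\sqrt S$, where
$$S=\sup_{w\in S^{d-1}}\#\{x\in X:|\langle w,x\rangle|<1/\nu\}.$$
For uniform $x$, the density of $\langle w,x\rangle$ is at most
$$\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\frac{\sqrt d}2.$$
Slabs are intersections of two halfspaces, so they have VC dimension $O(d)$. By (T6) and $d\le n$,
$$\mathbb ES\le\frac{n\sqrt d}\nu+O(\sqrt{nd})\lesssim\nu^2.$$
Markov's inequality gives $\mathrm{mc}\lesssim\nu$ with probability at least $0.95$.

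### D.2 The lower bounds

For $|\rho|<1$, put $T(\rho)=(\rho^2/(1-\rho^2))^{3/2}$.

**Lemma 2.** *Let $X$ consist of $n$ unit vectors, no two parallel, with Gram matrix $Q$. Set*
$$\bar T=\frac1n\sum_{x\ne x'}T(Q_{xx'}),\qquad R=\|Q\|+\bar T.$$
*Then $\mathrm{mc}(X,\mathcal H)\ge\sqrt n\,R^{-1/6}/32$.*

*Proof.* Keep the points with $\sum_{x'\ne x}T(Q_{xx'})\le2\bar T$. At least $n/2$ remain. On them, use the witness from Step 2 of Appendix C with $k=1$, $g\sim\mathcal N(0,I_d)$ and $\varepsilon=R^{-1/3}/4$. Since $R\ge1$, we have $\varepsilon\le1/4$.

Write $\lambda=1+\varepsilon^2$ and $z=\rho/\lambda$. By (3),
$$\kappa_1(\rho)=e\varepsilon^4\lambda^{-2}z(1-z^2)^{-3/2}.$$
The inequality $1-(1-z^2)^{3/2}\le\frac32z^2$ and the monotonicity of $T$ in $|\rho|$ give
$$|\kappa_1(\rho)-e\varepsilon^4\lambda^{-3}\rho|\le\tfrac{3e}2\varepsilon^4T(z)\le5\varepsilon^4T(\rho)\qquad(|\rho|<1).$$
At $\rho=1$, the same difference lies in $[0,4\varepsilon]$ by (2) and (3).

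Thus $\Sigma$ is $e\varepsilon^4\lambda^{-3}$ times a principal submatrix of $Q$, plus a symmetric matrix whose absolute row sums are at most $4\varepsilon+10\varepsilon^4\bar T$. It follows that
$$\|\Sigma\|\le4\varepsilon+10\varepsilon^4R\le5\varepsilon.$$
By (2), the witness has value at least $\sqrt{n\varepsilon/250}\ge\sqrt n\,R^{-1/6}/32$. ∎

**Gaussian data.** For two independent uniform points, $\rho^2/(1-\rho^2)$ is distributed as $Z^2/\chi^2_{d-1}$, with independent numerator and denominator. For $d\ge5$,
$$\mathbb ET(\rho)=\mathbb E|Z|^3\,\frac{\Gamma((d-4)/2)}{2^{3/2}\,\Gamma((d-1)/2)}\lesssim d^{-3/2}.$$
Together with (T6), this gives $\mathbb ER\lesssim n/d$. Hence $R\lesssim n/d$ with probability at least $0.95$, and Lemma 2 gives $\mathrm{mc}\gtrsim n^{1/3}d^{1/6}$. A union bound with Section D.1 proves (a).

**The Boolean cube.** Keep the $n=2^{d-1}$ normalized points with positive first coordinate. They satisfy $\sum_x xx^\top=(n/d)I_d$, so $\|Q\|=n/d$. Since $T$ is even,
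$$\bar T=n\,\mathbb E\big[T(\rho)\mathbf 1\{|\rho|<1\}\big],$$
where $\rho$ is the average of $d$ independent uniform signs.

For $|\rho|\le1/2$, we have $T(\rho)\le\rho^2$. For $1/2<|\rho|<1$, we have $1-\rho^2\ge2/d$, so $T(\rho)\le d^{3/2}$. Hoeffding's inequality gives
$$\bar T\le n\big(d^{-1}+2d^{3/2}e^{-d/8}\big)\lesssim n/d.$$
Lemma 2 proves (b). ∎

## E Technical Lemmas

### E.1 Proof of Proposition 1

Factor $B_{xh}=\langle\Phi_x,w_h\rangle$ with $\|\Phi_x\|_2\le1$ and $\|w_h\|_2\le\gamma_2(B)$. Let $Q$ be the Gram matrix of the $\Phi_x$. By Cauchy–Schwarz,
$$\mathbb E\sum_xv_xB_{xh}\le\gamma_2(B)\Big(\mathbb E\Big\|\sum_xv_x\Phi_x\Big\|_2^2\Big)^{1/2}=\gamma_2(B)\sqrt{\operatorname{tr}(\Sigma Q)}.$$
Since $Q\succeq0$ and $\operatorname{tr}Q\le|X|$, this proves (a).

For a witness and a matrix with $A_{xh}B_{xh}\ge1$, we have $v_xB_{xh}\ge|v_x|$. This proves (b).

For (c), recall that $\mathcal H$ is finite as a class of functions on $X$. Let $p_h$ be the probability of $h$, and put $\bar v_h=\mathbb E[v\mid h]$ when $p_h>0$. Given $h$, the norm $\|v\|_1=\sum_xh(x)v_x$ is linear in $v$. This fact and Jensen's inequality give
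$$\sum_hp_h\|\bar v_h\|_1=\mathbb E\|v\|_1,\qquad\sum_hp_h\bar v_h\bar v_h^\top\preceq\Sigma.$$
Apply (T5) to the vectors
$$z_h=\sqrt{p_h}\,\big(\bar v_h,\,1,\,\|\bar v_h\|_1^{1/2}\big)\in\mathbb R^{|X|+2}.$$
Comparing diagonal blocks, the weights $p'_h=s_hp_h$ satisfy
$$\sum_hp'_h\bar v_h\bar v_h^\top\preceq9\Sigma,\qquad \zeta:=\sum_hp'_h\in[1,9],\qquad\sum_hp'_h\|\bar v_h\|_1\ge\mathbb E\|v\|_1.$$
Draw $(h,\bar v_h)$ with probability $p'_h/\zeta$. This witness uses at most $4(|X|+2)$ classifiers and has value at least $\mathrm{val}/(3\sqrt\zeta)\ge\mathrm{val}/9$. Part (b) completes the proof. ∎

### E.2 Proof of Proposition 2

Log-convexity of $\Gamma$ gives $\Gamma(k+\frac12)\le k!/\sqrt k$, and Stirling's bound gives $k!\le e\sqrt k\,(k/e)^k$. Hence
$$a_k^2\,\Gamma(k+\tfrac12)\le e. \tag{7}$$

**Step 1: the first moment.** By (1), the Fourier transform $\hat\psi_k(\omega)=\int\psi_k(u)e^{-i\omega u}du$ equals
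$$\sqrt{2\pi}\,a_k(-i\omega)^ke^{-\omega^2/2}.$$
Evaluating it at $\omega=\sqrt k$ shows that $\int|\psi_k|\ge\sqrt{2\pi}$.

Plancherel's identity, the formula $\int\omega^{2j}e^{-\omega^2}d\omega=\Gamma(j+\frac12)$ and (7) give
$$\int u^2\psi_k(u)^2du=a_k^2\int(k\omega^{k-1}-\omega^{k+1})^2e^{-\omega^2}d\omega=a_k^2\,\frac{k-1/4}{k-1/2}\,\Gamma(k+\tfrac12)\le\frac{3e}2.$$
Since $\int_{|u|>4}u^{-2}du=1/2$, Cauchy–Schwarz yields $\int_{|u|>4}|\psi_k|\le\sqrt{3e/4}$. Thus
$$\int_{-4}^4|\psi_k|\ge\sqrt{2\pi}-\sqrt{3e/4}>1.$$
For $\varepsilon\le1/4$, it follows that
$$\mathbb E|\psi_k(Z/\varepsilon)|=\varepsilon\int|\psi_k(u)|\varphi(\varepsilon u)\,du\ge\varepsilon\varphi(1)\ge\frac\varepsilon5.$$

**Step 2: the correlations.** Let $\omega,\omega'$ be independent standard Gaussians. Use (1) for the first factor of $\kappa_k$ and its complex conjugate for the second. Averaging over $Z,Z'$ gives
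$$\kappa_k(\rho)=a_k^2\,\mathbb E\Big[(\omega\omega')^k\exp\Big(-\frac{\omega^2+\omega'^2-2\rho\omega\omega'}{2\varepsilon^2}\Big)\Big].$$
The variables $U=(\omega+\omega')/\sqrt2$ and $V=(\omega-\omega')/\sqrt2$ are independent standard Gaussians, with
$$\omega\omega'=\frac{U^2-V^2}2,\qquad\omega^2+\omega'^2-2\rho\omega\omega'=(1-\rho)U^2+(1+\rho)V^2.$$
Set $\beta_\pm=(1+(1\pm\rho)/\varepsilon^2)^{-1}$. Absorbing the exponential into the Gaussian densities gives
$$\kappa_k(\rho)=a_k^2\,2^{-k}\sqrt{\beta_-\beta_+}\;\mathbb E(\beta_-U^2-\beta_+V^2)^k. \tag{8}$$
For $k=1$, this is (3).

For general $k$, the larger of $\beta_\pm$ is $\beta=(1+(1-|\rho|)/\varepsilon^2)^{-1}$, and the smaller is at most $\varepsilon^2$. Moreover,
$$|\beta_-U^2-\beta_+V^2|^k\le\beta^k(U^{2k}+V^{2k}),\qquad \mathbb EU^{2k}=\frac{2^k\,\Gamma(k+\frac12)}{\sqrt\pi}.$$
Substituting into (8) and using (7),
$$|\kappa_k(\rho)|\le\frac{2e}{\sqrt\pi}\,\varepsilon\,\beta^{k+\frac12}\le4\varepsilon\,\beta^{k+\frac12}.\qquad∎$$
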